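# Safe Driving with a Guardian: A Two-Line Proof of the Training Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In Expert Guided Policy Optimization (EGPO), a guardian overrides every action to which an expert assigns low probability. The main theorem of EGPO bounds the discounted probability of failure during training. Its published proof uses the performance difference lemma, two further lemmas and a three-term decomposition of the advantage. We replace this argument by one pointwise inequality: the behavior policy is at most a constant multiple of the expert policy. Summing a geometric series then gives the theorem, and shows that its term quadratic in the horizon can be deleted. The published argument tacitly takes the agent's action probabilities to be at most one. Our proof covers that case and allows any bound on the agent's density. A two-state example shows that some such bound is necessary, and that our proof reaches every density bound for which the published inequality is valid.

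## 1 Introduction

A Reinforcement Learning (RL) agent that controls a vehicle can do damage long before it has learned to drive. Driving schools handle the same problem with dual controls: the student steers until the instructor objects. EGPO [1] turns this arrangement into an algorithm. The agent proposes an action, and a *guardian* substitutes an action of an expert whenever the expert gives the proposal probability less than $\eta$.

Peng et al. [1] show that if the expert fails with probability at most $\epsilon$ per step, then the training risk $\hat V$ under the discount factor $\gamma$ satisfies

$$
\hat V\le\frac{\epsilon}{1-\gamma}\Big(1+\frac1\eta+\frac{\gamma}{1-\gamma}K'_\eta\Big), \tag{1}
$$

where $K'_\eta\ge 0$ measures the size of the set of accepted actions. Their proof compares the value functions of two policies, so it must account for the effect of each action on the expert's future risk.

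In this work we compare the action distributions directly. An accepted action has expert probability at least $\eta$, and a substituted action is drawn from the expert. Hence no action is executed much more often than the expert would choose it. Since the expert is reliable in *every* state, it does not matter which states are visited.

Our contributions are: (1) a two-line proof of Eq. 1 that uses no value function, advantage or auxiliary lemma; (2) a stronger bound from the same two lines, linear in the horizon $1/(1-\gamma)$; (3) an example showing that this bound is tight to first order in $\epsilon$, and determining for which density bounds Eq. 1 holds.

## 2 Related Work

**Training risk under a guardian.** The proof in [1] starts from the performance difference lemma of Kakade and Langford [2] and splits the expected advantage into three integrals. It controls these with one lemma on the volume of accepted unsafe actions and another on the expert's value function. HACO [3] and HAIM-DRL [4] adapt this route to human guardians. SAILR [5] and TS2C [6] instead trigger intervention by value estimates. In [6], the quadratic horizon dependence of Eq. 1 is cited as a drawback of action-based switching. Our result shows that this dependence comes from the proof and not from the switch.

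**Step-wise bounds.** Bounding the risk of one step and summing over time is a standard technique. The closest use of it is in Proxy Value Propagation [7, Theorem D.3], which assumes a bound on the rate at which the guardian misses bad actions. EGPO makes no such assumption. To reach Eq. 1 that way, one must first estimate the miss rate, which is the job of the volume lemma in [1]. Our proof needs no separate estimate of this kind.

**Bounded density ratios.** A distribution dominated by $C$ times a trusted distribution has at most $C$ times its expected nonnegative cost. This principle underlies Taylor's quantilizers [8], and our observation is that the EGPO behavior policy is dominated in this sense. The comparison $\mathbf 1_{x\ge\eta}\le x/\eta$ that we use is the one behind Markov's inequality. It also underlies the volume lemma in [1].

## 3 Bounding the Training Risk

### 3.1 The Guardian Mechanism

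Fix a Markov decision process with any initial distribution, a discount factor $\gamma\in[0,1)$ and a confidence level $\eta>0$. The agent $\pi(a|s)$ and the expert $\mathcal E(a|s)$ are probability densities with respect to a measure $da$ on the action space. For discrete actions, integrals are sums. All functions are assumed measurable.

The guardian accepts the actions in $\mathcal A_\eta(s)=\{a:\mathcal E(a|s)\ge\eta\}$ and replaces any other action by a sample from the expert. The executed action therefore has density

$$
\hat\pi(a|s)=\pi(a|s)\,\mathbf 1_{a\in\mathcal A_\eta(s)}+F(s)\,\mathcal E(a|s), \tag{2}
$$

where $F(s)=\int_{a\notin\mathcal A_\eta(s)}\pi(a|s)\,da\le1$ is the probability of a takeover. The constant in Eq. 1 is $K'_\eta=\sup_s\int_{\mathcal A_\eta(s)}da$, which lies in $[0,1/\eta]$.

Let $I(s,a)\in[0,1]$ be the probability that taking $a$ in $s$ leads to an unsafe state. This includes the Boolean indicator of [1]. The training risk is

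$$
\hat V=\mathbb E_{\hat\pi}\sum_{t\ge0}\gamma^t I(s_t,a_t).
$$

We make the same assumption on the expert as [1].

**Assumption 1 (Reliable expert).** *In every state $s$, $\int\mathcal E(a|s)I(s,a)\,da\le\epsilon$, where $\epsilon<1$.*

### 3.2 The Risk Bound

Let $M$ be an upper bound on $\pi(a|s)$ over all states $s$ and accepted actions $a$. **The setting of [1] is $M=1$.** That paper treats policy values as probabilities in $[0,1]$. It says so explicitly for the expert, and uses it for the agent when it drops the factor $\pi(a|s)$ from terms (a) and (b) of its proof. For discrete actions, $M=1$ is automatic. For continuous actions it is a real condition, and Section 4 shows that Eq. 1 is false if the agent's density is unrestricted.

**Theorem 1 (Training risk).** *Under Assumption 1,*

$$
\hat V\le\frac{\epsilon}{1-\gamma}\Big(1+\frac M\eta\Big). \tag{3}
$$

*In particular, Eq. 1 holds for $M=1$, even with its last term deleted. More generally, Eq. 1 holds whenever*

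$$
M\le M^*:=1+\frac{\gamma}{1-\gamma}\,\eta K'_\eta .
$$

The proof, in Appendix A, reads the inequality $\hat\pi\le(1+M/\eta)\,\mathcal E$ off Eq. 2 and sums over time.

## 4 Tightness

This section examines the limits of Theorem 1 and is not needed for its proof. The following example is constructed in Appendix B.

**Proposition 2 (Matching example).** *Let $\gamma\in[0,1)$, $\eta\in(0,1]$, $K\in(0,1/\eta]$ and $M>0$. Let $\epsilon\in(0,1)$ satisfy $\epsilon\le\min(\eta K,\eta/M)$. There is a two-state instance satisfying Assumption 1, with $\mathcal E\le1$, $\pi\le M$ and $K'_\eta=K$, for which*

$$
\hat V=\frac{\epsilon}{1-\gamma}\Big(1+(1-\epsilon)\frac M\eta\Big). \tag{4}
$$

**Comparison with the upper bound.** The risk in Eq. 4 is at least $1-\epsilon$ times the bound in Eq. 3. Thus the factor $1+M/\eta$ cannot be replaced by any smaller factor independent of $\epsilon$.

**The role of the density bound.** The risk in Eq. 4 exceeds the right side of Eq. 1 exactly when $(1-\epsilon)M>M^*$. If $M>M^*$, this happens for all sufficiently small $\epsilon$. So, for fixed $\gamma$, $\eta\le 1$ and $K'_\eta>0$, Eq. 1 holds for all $\epsilon$ and all instances with density bound $M$ *if and only if* $M\le M^*$. Theorem 1 covers this entire range. Table 1 gives one instance on each side of the threshold.

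*Table 1: The example with $\gamma=0.99$, $\eta=0.05$, $K=1$ and $\epsilon=10^{-3}$, for which $M^*=5.95$.*

| Density bound | Exact risk | Eq. 3 | Eq. 1 |
|---|---|---|---|
| $M=1$ | 2.098 | 2.1 | 12 |
| $M=50$ | 100 | 100.1 | 12 (violated) |

## 5 Conclusion

The safety guarantee of EGPO holds because its behavior policy is pointwise dominated by a multiple of the expert policy. This observation gives a two-line proof and removes the quadratic dependence on the horizon. It also exposes a limit of the guardian in continuous control: an agent with a sharply peaked density can concentrate on the few unsafe actions that the expert accepts.

## Appendix A: Proof of the Main Theorem

***Notation and assumption.*** Recall that $F(s)\le 1$, and that $\pi(a|s)\le M$ and $\mathcal E(a|s)\ge\eta$ for $a\in\mathcal A_\eta(s)$. Assumption 1 gives $\int\mathcal E(a|s)I(s,a)\,da\le\epsilon$ in every state.

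***Proof of Theorem 1.*** For every $s$ and $a$,

$$
\hat\pi(a|s)=\pi(a|s)\,\mathbf 1_{\mathcal E(a|s)\ge\eta}+F(s)\,\mathcal E(a|s)\;\le\;M\,\frac{\mathcal E(a|s)}{\eta}+\mathcal E(a|s).
$$

Condition the $t$-th term of $\hat V$ on $s_t$. Since $I\ge0$, this inequality and Assumption 1 give

$$
\hat V=\sum_{t\ge0}\gamma^t\,\mathbb E_{s_t}\!\int\hat\pi(a|s_t)\,I(s_t,a)\,da\;\le\;\sum_{t\ge0}\gamma^t\Big(1+\frac M\eta\Big)\epsilon\;=\;\frac{\epsilon}{1-\gamma}\Big(1+\frac M\eta\Big).
$$

This is Eq. 3. The right side of Eq. 1 is the same expression with $M^*\ge1$ in place of $M$, which gives the remaining claims. $\square$

## Appendix B: Construction of the Example

***Proof of Proposition 2.*** Take the action space $\mathbb R$ with Lebesgue measure, and two states, one safe and one unsafe. From either state, actions in $U=[0,\epsilon/\eta]$ lead to the unsafe state and all other actions lead to the safe state. Thus $I(s,a)=\mathbf 1_{a\in U}$. Both policies ignore the state.

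The expert has density $\eta$ on $[0,K]$, density $\eta/2$ on $(K,\,2/\eta-K]$, and density zero elsewhere. Its total mass is $\eta K+(1-\eta K)=1$. The accepted set is $[0,K]$, so $K'_\eta=K$. Since $\epsilon\le\eta K$, we have $U\subseteq[0,K]$, and the expert fails with probability exactly $\epsilon$.

The agent has density $M$ on $[\epsilon/\eta-1/M,\ \epsilon/\eta]$ and density zero elsewhere. Since $\epsilon\le\eta/M$, the left endpoint is at most $0$, so this interval meets $[0,K]$ exactly in $U$. With probability $p=M\epsilon/\eta$, the proposal is accepted and fails. Otherwise the expert acts and fails with probability $\epsilon$. Every step therefore fails with probability

$$
p+(1-p)\epsilon=\epsilon\Big(1+(1-\epsilon)\frac M\eta\Big).
$$

Multiplying by $\sum_{t\ge0}\gamma^t=1/(1-\gamma)$ gives Eq. 4. $\square$
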